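# Storage capacity and memory lifetime at the tricritical point of networks with fast synaptic noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hebbian network with activity-dependent fast synaptic noise and one stored pattern has a tricritical point at temperature $T=1$ and noise parameter $\Phi=-4/3$. We ask what becomes of this point when $N$ neurons store $M$ random patterns, with $M$ fixed or growing at any rate such that $\alpha=M/N\to0$. For Glauber updating in the scaling window around the point, we determine the time that the overlap with a recalled pattern takes to fall below $\alpha^{1/5}$. For $M\to\infty$, this time becomes exponentially long in $M$ below a sharp capacity. At $\Phi=-4/3$ and without stimulus, the capacity is asymptotic to $\sqrt{20/27}\,(1-T)^{3/2}$. We also show that the tricritical law $|\vec m|\asymp N^{-1/6}$ for the steady state of the linearized rates requires $M=1$. For $M=2$ the exponent is random and uniform on $[1/6,1/4]$. For $M\ge3$ the overlap has order $\alpha^{1/4}$, and it jumps to a larger scale at an explicit threshold.

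## Introduction and model

Torres, Cortes and Marro [1] found that fast presynaptic noise can change the order of the retrieval transition in an attractor network; see also [2]. They located the resulting tricritical point from the equation for a single pattern. We ask here how many patterns the network can hold near that point. The answer comes from one observable, the squared overlap with the recalled pattern minus the squared overlaps with all the others. The disorder cancels from its kinetic equation, and each additional pattern contributes the same constant loss.

For the ordinary Hopfield network, replica theory predicts a capacity of order $(1-T)^2$ near $T=1$ [3]. Bovier and Gayrard [4] proved a lower bound of this order, Gentz and Löwe [5] described the critical fluctuations for slowly growing $M$, and a variational formula for the free energy is now known at all loads [6]. Aguilera et al. [7] used replicas to study a related network whose gain depends on the overlaps. Tricritical scaling without disorder is treated in [8, 9]. To our knowledge, the tricritical capacity, lifetimes and overlap laws obtained below are new.

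Take neurons $s_i=\pm1$, $i=1,\dots,N$, and independent uniform signs $\xi_i^\nu$, $\nu=1,\dots,M$. Write $\langle\cdot\rangle=N^{-1}\sum_i$ and $\beta=1/T$, and set
$$\overline w_{ij}=\vec\xi_i\cdot\vec\xi_j/N,\qquad \vec m=\langle s\,\vec\xi\,\rangle,\qquad Q=|\vec m|^2 .$$
Given the configuration $\mathbf S$, the noise variables $x_j$ are independent. Each equals $-\Phi$ with probability $\zeta=\min\{1,Q/(1+\alpha)\}$, and equals $1$ otherwise. This is the choice in [1], capped so that it is always a probability. Near $\Phi=-4/3$ the noise is facilitating.

Each step lasts a time $1/N$. A uniformly chosen neuron $i$ is reset to $\pm1$ with mean
$$\theta_i=\mathbb E_{\mathbf X}\tanh\beta\Big(\sum_{j\ne i}\overline w_{ij}x_js_j-\delta\xi_i^1\Big),\tag{1}$$
where $\delta\ge0$ is a stimulus opposing the first pattern. We call this Glauber dynamics the *noisy network*. The *effective network* uses the linearized fields of [1]:
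$$\theta_i=\tanh\beta(h_i^{\rm eff}-\delta\xi_i^1),\qquad h_i^{\rm eff}=\Big[1-\frac{(1+\Phi)(Q+Q^i)}{2(1+\alpha)}\Big]\sum_{j\ne i}\overline w_{ij}s_j .\tag{2}$$
Here $Q^i$ is the value of $Q$ after flipping $s_i$.

All limits are taken along sequences with $N\to\infty$ and $\alpha\to0$. Probabilities in the theorems include the choice of patterns. The letters $c,C$ denote positive constants, and
$$\tau=\beta-1,\qquad u=-\tfrac43-\Phi,\qquad \sigma=\alpha^{1/3},\qquad K=\log(1/\alpha).$$

**The patterns.** A $k\times l$ matrix $H$ of independent signs satisfies $\big||Hx|-\sqrt k\big|\le C\sqrt l+t$ for all unit vectors $x$, with probability at least $1-2e^{-ct^2}$ [10, Theorem 5.39]. In particular, for $A=\langle\vec\xi\,\vec\xi^{\,T}\rangle-I$, the ratio $\|A\|/\sqrt\alpha$ is tight. The following hold with probability tending to one.

- **(P1)** $\|A\|\le K\sqrt\alpha$.
- **(P2)** $\sum_{i\in I}(\vec\xi_i\cdot x)^2\le C[M+k\log(eN/k)]\,|x|^2$ for all $x\in\mathbb R^M$, all $k\ge1$ and all sets $I$ of $k$ sites.
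- **(P3)** If $M>1/\alpha$, then $|\sum_ix_i\vec\xi_i|^2=[1+O(K^{-1/2})]M|x|^2$ for all $x\in\mathbb R^N$ with at most $n=\lfloor M/K^2\rfloor$ nonzero entries.

For (P2), apply the bound to each $k\times M$ submatrix with $t^2=Ck\log(eN/k)$ and take a union bound. For (P3), do the same with the transposed $M\times n$ submatrices, using $n\log(eN/n)\le CM/K$. We assume these properties throughout the dynamical argument.

**The kinetic equation.** Multiplying $s_i$ and $\vec\xi_i$ by $\xi_i^1$, we may suppose $\xi_i^1=1$. Write
$$\vec m=(m,v),\qquad q=m^2,\qquad \bar q=q+\sigma,\qquad R=|v|^2,\qquad z_i=\sum_{\nu\ge2}\xi_i^\nu m^\nu .$$
Let $\Delta$ denote the increment in one step, $\mathbb E\Delta$ its mean given the past, and $L=N\,\mathbb E\Delta$. We work in the region
$$G=\{m\ge\alpha^{1/5},\ R\le\rho\},\qquad \rho=\alpha^{0.57}.$$
The one-pattern mean-field equation of [1] is represented by
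$$p(q)=m\tanh\{\beta[1+(\tfrac13+u)q]m-\beta\delta\}-q .$$

**Lemma 1.** *Suppose $\tau=O(\sigma^2)$, $u=O(\sigma)$ and $\delta=O(\sigma^{5/2})$. For both networks, uniformly on $G$,*
$$LR\le-\tfrac12qR+o(q\rho),\tag{3}$$
$$L(q-R)=2p(q)-\frac{2(M-2)}N+o(\sigma\bar q^2).\tag{4}$$

*Proof.* By (P1),
$$|\langle z\rangle|\le K\sqrt{\alpha\rho},\qquad \langle z^2\rangle=R[1+O(K\sqrt\alpha)].$$
By (P2), the $M$ largest $z_i^2$ sum to at most $CKM\rho$. For $k\ge M$, the $k$th largest is at most $C\rho\log(eN/k)<1$. Hence
$$\sum_{|z_i|>1}z_i^2\le CKM\rho,\qquad \langle z^2\min(1,|z|^j)\rangle\le C\rho^{1+j/2}\quad(j=1,2).\tag{5}$$

Put $b=\beta[1+(\frac13+u)\zeta]$, omitting the cap on $\zeta$ for the effective network, and put $h=bm-\beta\delta$. In (1), the argument of $\tanh$ has mean $h+bz_i-b\alpha s_i$. Its variance is at most $C\sum_j\overline w_{ij}^2\le C\alpha$, by (P1). In (2), we have $|Q^i-Q|\le4\alpha$, and $\partial_b\tanh(bx-\beta\delta)$ is bounded uniformly in $x$. Thus, in both cases,
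$$\theta_i=\tanh(h+bz_i)+O(\alpha).$$

The cap can act only when $q\ge1/2$, and $\delta/m=O(\rho)$. It follows that
$$b=\beta[1+(\tfrac13+u)q]+\tfrac13R+O(\alpha+\bar q\rho),$$
and that both $b$ and $h/m$ equal $1+q/3+O(\sigma\bar q+\rho)$. This last error is $o(q)$ on $G$. With $g=\tanh h$ and $D=1-b(1-g^2)$, we obtain
$$g=m[1+O(\bar q)],\qquad D=\tfrac23q+O(\bar q^2+\rho),\qquad D\ge q/4 .$$
The inequality uses $(1+q/3)\operatorname{sech}^2(m+m^3/3)\le(1+q/3)/(1+q)\le1-q/3$.

We have $Lm=\langle\theta\rangle-m$ and $v\cdot Lv=\langle z\theta\rangle-R$. Expand $\tanh(h+w)$ in $w$. The remainder after second order is $O(w^2\min(1,|w|))$. The remainder after first order is $O(|w|[m\min(1,|w|)+\min(1,w^2)])$. On $G$, each of $K\sqrt\alpha\rho$, $\rho^2$, $m\alpha$ and $\alpha\sqrt\rho$ is $O(m\rho^{3/2})$. Therefore (5) gives
$$
\begin{aligned}
mLm&=mg-q+mb(1-g^2)\langle z\rangle-mb^2g(1-g^2)R+O(m\rho^{3/2}),\\
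v\cdot Lv&=g\langle z\rangle-DR+O(m\rho^{3/2}).
\end{aligned}\tag{6}
$$
A step produces a flip with probability $\gamma/2$, where $\gamma=1-\langle s\theta\rangle=1+O(m)$. Consequently,
$$Lq=2mLm+2\gamma/N,\qquad LR=2v\cdot Lv+2\gamma(M-1)/N.\tag{7}$$
Since $mK\sqrt{\alpha\rho}$, $m\rho^{3/2}$ and $\alpha$ are all $o(q\rho)$, this proves (3).

Next, $mg-q=p(q)+qR/3+O(q\alpha+\bar q^2\rho)$. The quantities $\bar q^{3/2}K\sqrt{\alpha\rho}$, $\bar q^2\rho$ and $m\rho^{3/2}$ are all $o(\sigma\bar q^2)$. For the last one, use $\rho^{3/2}=\alpha^{0.855}=o(\sigma^{5/2})$. Up to errors $o(\sigma\bar q^2)$, (6) thus reads
$$mLm=p(q)+m\langle z\rangle-\tfrac23qR,\qquad v\cdot Lv=m\langle z\rangle-\tfrac23qR .$$
Subtracting and using (7) proves (4). ∎

This cancellation is analogous to the conservation of differences of squared weights in the training of linear networks [11]. The surviving constant is a drift induced by fast transverse fluctuations, of the kind studied in fixed dimension by Katzenberger [12]. Here the number of transverse directions may be almost proportional to $N$.

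## Discussion of the main results

We first consider how long a memory lasts. Start at $\mathbf S=\xi^1$, and define the *lifetime* $t_*$ as the first time that $m^1<\alpha^{1/5}$. This level lies between the recall scale $\alpha^{1/6}$ and the background scale $\alpha^{1/4}$ found in Theorem 2.

**Theorem 1.** *Consider either network. Suppose $\alpha\to0$ and*
$$\tau/\sigma^2\to a_1,\qquad u/\sigma\to a_2,\qquad \delta/\sigma^{5/2}\to d\ge0,$$
*with finite limits. Put $P(y)=a_1y+a_2y^2-y^3/5-d\sqrt y$ for $y\ge0$.*

*(a) If $M$ is fixed, then $\alpha^{2/3}t_*$ converges in law to the almost surely finite time that the diffusion*
$$dY=2\Big[P(Y)-1+\frac2M\Big]ds+\sqrt{8Y/M}\;d\mathcal W_s$$
*takes to go from $+\infty$ to $0$. Here $\mathcal W$ is a Brownian motion.*

*(b) If $M\to\infty$ and $\max P<1$, then in probability*
$$\alpha^{2/3}t_*\to\int_0^\infty\frac{dy}{2[1-P(y)]}.$$

*(c) If $M\to\infty$ and $\max P>1$, then $P=1$ has exactly two positive roots $y_-<y_+$, and in probability*
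$$\frac1M\log(\alpha^{2/3}t_*)\to\Gamma=\int_{y_-}^{y_+}\frac{P(y)-1}{2y}\,dy .$$

Parts (b) and (c) identify the capacity in this window as
$$\alpha_c=\max_{q\ge0}\Big(\tau q+uq^2-\frac{q^3}5-\delta\sqrt q\Big),\tag{8}$$
because $\alpha_c/\alpha\to\max P$. Without stimulus, (8) gives
$$\alpha_c=\sqrt{\tfrac{20}{27}}\;\tau^{3/2}\quad(u=0,\ \tau>0),\qquad\qquad \alpha_c=\tfrac{100}{27}\,u^3\quad(\tau=0,\ u>0).$$
At the tricritical point itself, (b) gives $t_*\sim5^{1/3}3^{-3/2}\pi\,\alpha^{-2/3}$.

Since $\alpha$ may vanish arbitrarily slowly, the theorem also applies to small extensive loads. Take $u=\delta=0$, fix a positive ratio $\alpha/\alpha_c\ne1$, and fix $\varepsilon>0$. For every sufficiently small $\tau>0$ and all large $N$, the following holds with probability at least $1-\varepsilon$. Below capacity, $t_*$ is exponentially large in $N$. Above capacity, it is bounded independently of $N$. Otherwise, a sequence of exceptions with $\tau\to0$ and $M\to\infty$ would contradict the theorem.

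To use Lemma 1 over exponentially long times, we must deal with the few sites at which $|z_i|$ may be as large as $\sqrt{M\rho}$. We replace $R$ by a nearby process with smaller jumps.

**Lemma 2.** *Let $B=\alpha^{-0.42}$ or $B=\alpha^{-1/2}$, and put $e_B=\alpha K^{-1/2}+K^3\rho/B$. Up to and including the step that leaves $G$, there is an adapted process $\tilde R$ with*
$$|\tilde R-R|\le C\alpha,\qquad |\Delta\tilde R|\le\frac{CB}N,\qquad \mathbb E\Delta\tilde R=\frac{LR+O(e_B)}N,\qquad \mathbb E(\Delta\tilde R)^2\le\frac{C\rho}{N^2}.$$

*Proof.* A flip at $i$ changes $R$ by $-4s_iz_i/N+4(M-1)/N^2$. If $M\le1/\alpha$, then $|z_i|\le\sqrt{M\rho}\le B$, and we take $\tilde R=R$.

Otherwise, divide time into blocks of $n=\lfloor M/K^2\rfloor$ steps. A superscript $0$ marks the start of the current block. The vector $s-s^0$ has at most $n$ nonzero entries, and $|s-s^0|^2=-2\sum_is_i^0(s_i-s_i^0)$. By (P3) and $|m-m^0|\le2n/N$,
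$$|v-v^0|^2=-\frac{2\alpha}N\sum_is_i^0(s_i-s_i^0)+O\Big(\alpha K^{-1/2}\frac nN\Big).$$
In particular, $|v-v^0|\le C\alpha/K$.

Set $\hat z_i=z_i^0\mathbf 1\{|z_i^0|\le B\}-\alpha s_i^0$. By (5), the discarded $|z_i^0|$ sum to at most $CKM\rho/B$. Expanding $R=|v^0+(v-v^0)|^2$ therefore gives, throughout the block,
$$R-R^0=\frac2N\sum_i\hat z_i(s_i-s_i^0)+O(e_Bn/N).\tag{9}$$

Start $\tilde R$ at the initial value of $R$. When site $i$ is updated, increase $\tilde R$ by $2\hat z_i\Delta s_i/N$, plus $1/n$ of the final remainder in (9) from the preceding block, if there is one. Then $|\tilde R-R|=O(e_Bn/N)$. The bounds on jumps and second moments follow from $|\hat z_i|\le2B$ and $\langle\hat z^2\rangle\le C\rho$. Finally,
$$N\,\mathbb E\Delta\tilde R=2\langle\hat z(\theta-s)\rangle+O(e_B),\qquad LR=2\langle(z-\alpha s)(\theta-s)\rangle+O(1/N).$$
These agree up to $O(e_B)$, since $1/N<\alpha^2$ and
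$$\langle|\hat z-z+\alpha s|\rangle\le C\big(|v-v^0|+\alpha n/N+K\alpha\rho/B\big)\le Ce_B.\qquad∎$$

*Proof of Theorem 1.* Initially $m=1$ and $R\le K^2\alpha$, so the process starts in $G$. We stop it when it leaves $G$. We measure slow time $s=\sigma^2t$, in which a step lasts $\kappa=\sigma^2/N$.

*Step 1: the other overlaps stay small.* Use Lemma 2 with $B=\alpha^{-0.42}$, and put $\mathcal V=\exp[N(\tilde R-\rho/2)/B]$. Its logarithm has bounded jumps, and $e_B=o(\alpha^{0.4}\rho)$. If $\tilde R\ge\rho/2$, then (3) gives
$$\mathbb E\Delta\mathcal V\le\mathcal V\,[-c\alpha^{0.4}\rho/B+C\rho/B^2]\le0 .$$
Otherwise $\Delta\mathcal V\le C$. By optional stopping, the probability of leaving $G$ with $R>\rho$ within $k$ steps is at most
$$(1+Ck)\exp(-M\alpha^{-0.01}/3).$$
For any fixed $\Lambda$, slow time $\Lambda e^{\Lambda M}$ corresponds to $k=\Lambda M\alpha^{-5/3}e^{\Lambda M}$, and the bound tends to zero. On all the time scales in the theorem, we may thus identify $t_*$ with the exit time from $G$.

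*Step 2: one slow variable.* Now use Lemma 2 with $B=\alpha^{-1/2}$, so that $e_B=o(\alpha)$. Put $Y=(q-\tilde R)/\sigma$. Up to and including the exit step,
$$Y=[1+o(1)]\,q/\sigma\ge\tfrac12\alpha^{1/15},\qquad |\Delta Y|\le C\alpha^{1/6}/M .$$
Taylor expansion gives $p(\sigma y)/\alpha=P(y)+o(1)$ for bounded $y=q/\sigma$. Also $\mathbb E(\Delta q)^2=[8+o(1)]\gamma q/N^2$, whereas $\mathbb E(\Delta\tilde R)^2=o(q)/N^2$. By (4), uniformly for bounded $Y$,
$$\mathbb E\Delta Y=2\kappa\Big[P(Y)-1+\frac2M+o(1)\Big],\qquad \mathbb E(\Delta Y)^2=\frac{8\kappa Y}M[1+o(1)].\tag{10}$$

For large $Y$, note that $\tanh(m+m^3/3)-m$ is negative on $(0,1]$ and asymptotic to $-m^5/5$ at zero. Hence $p(q)\le-cq^3+C(\sigma^2q+\sigma q^2)$. For a sufficiently large constant $\Lambda_0$, (4) then gives
$$\mathbb E\Delta Y\le-c\kappa Y^3\qquad(Y\ge\Lambda_0).\tag{11}$$

*Step 3: parts (a) and (b).* Apply (11) to the increasing concave function $-Y^{-2}$. It shows that the mean slow time needed to descend to a level $\Lambda\ge\Lambda_0$ is $O(\Lambda^{-2})$.

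Near zero, (10) and $\Delta Y=o(Y)$ give
$$\mathbb E\Delta(Y^{1/4})=\frac\kappa4Y^{-3/4}\Big[2P(Y)-2+\frac1M+o(1)\Big]\le-c\kappa$$
for $Y$ below some constant $\eta_0>0$. Once $Y\le\eta<\eta_0$, the probability of reaching $\eta_0$ before leaving $G$ is therefore $O(\eta^{1/4})$. The mean slow time until one of these events occurs is also $O(\eta^{1/4})$. The limiting process obeys the same estimates at both ends.

Between $\Lambda$ and $\eta$ we use the standard diffusion approximation [13, Chapter 11]. It states that vanishing jumps, together with locally uniform convergence of the conditional drift and variance, imply convergence in law when the limiting martingale problem is well posed. By (10), the limit is the diffusion in (a), or the equation $\dot y=2[P(y)-1]$ when $M\to\infty$. The coefficients are smooth on $(0,\infty)$ and there is no explosion. The hitting time of $\eta$ converges as well, because the diffusion is nondegenerate in (a) and the drift is strictly negative in (b). Letting $\Lambda\to\infty$ and $\eta\to0$ proves both parts.

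*Step 4: the lower bound in (c).* Descartes' rule of signs, in the variable $\sqrt y$, shows that $P=1$ has exactly two positive roots. Fix a small $\varepsilon>0$. Choose a smooth nonincreasing function $W$, constant on $[y_+,\infty)$, with $W(y_+-\varepsilon)=0$ and
$$W'(y)=-(1-\varepsilon)\frac{P(y)-1}{2y}\qquad\text{on }[y_-+\varepsilon,\,y_+-\varepsilon].$$
Since $M\Delta Y\to0$ uniformly, (10) yields
$$\mathbb E\Delta e^{MW(Y)}=\kappa Me^{MW(Y)}\big[2(P-1)W'+4YW'^2+o(1)\big].$$
On the displayed interval the bracket is $-\varepsilon(1-\varepsilon)(P-1)^2/Y+o(1)<0$. To the right of that interval, the whole expression is at most $C\kappa M$. The probability of reaching $y_-+\varepsilon$ by slow time $s$ is thus at most
$$(1+CMs)\,e^{-MW(y_-+\varepsilon)}.$$
As $\varepsilon\to0$, we have $W(y_-+\varepsilon)\to\Gamma$. This proves the lower bound.

*Step 5: the upper bound in (c).* Choose instead a smooth $W$ with $0\le W\le\Gamma+\varepsilon$, with $W'\le0$ compactly supported in $(0,\infty)$, and with
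$$2[P(y)-1]+4yW'(y)\le-c_\varepsilon\qquad(y\ge0).$$
Such a function is obtained by taking $-W'$ slightly above $(P-1)_+/(2y)$ on a neighborhood of $[y_-,y_+]$. Define
$$f(y)=\int_0^y\frac{e^{MW(x)}}{1+x^2}\,dx .$$
This function is increasing, concave and at most $2e^{M(\Gamma+\varepsilon)}$. For bounded $Y$, (10) gives
$$\mathbb E\Delta f(Y)=\kappa f'(Y)[2(P-1)+4YW'+o(1)]\le-c'_\varepsilon\kappa .$$
For large $Y$, the same upper bound follows from concavity and (11). The mean slow time to leave $G$ is therefore at most $C_\varepsilon e^{M(\Gamma+\varepsilon)}$. Markov's inequality and Step 1 complete the proof. ∎

The factor $M-2$ in (4) suggests that two patterns form a borderline case. We confirm this for the steady state of the effective network with $\delta=0$. Since $Q^i-Q=-4N^{-1}s_i\sum_{j\ne i}\overline w_{ij}s_j$, the rule (2) satisfies detailed balance exactly for
$$\pi(\mathbf S)\propto e^{NF(\vec m)},\qquad F=\frac\beta2Q+\frac\lambda4Q^2,\qquad \lambda=\frac{\beta(\frac13+u)}{1+\alpha}.$$
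The exponential rate $\exp(-\beta s_ih_i^{\rm eff})$ of [1] has the same steady state. For $M=1$ at the tricritical point, $|m|$ has the classical order $N^{-1/6}$ [8].

**Theorem 2.** *Let $\mathbf S$ have law $\pi$.*

*(a) If $M=2$, $T=1$ and $\Phi=-4/3$, then $-\log|\vec m|/\log N$ converges in law to the uniform distribution on $[1/6,1/4]$.*

*(b) Let $M\ge3$ and $\alpha\to0$, and put $\ell=(M-2)K/(12N)$. Suppose $\tau/\ell^{2/3}\to a_1$ and $u/\ell^{1/3}\to a_2$, with finite limits. Define*
$$U(y)=\frac{a_1y}2+\frac{a_2y^2}4-\frac{y^3}{30}\qquad(y\ge0).$$
*If $\max U<1$, then $|\vec m|/\alpha^{1/4}$ and its reciprocal are tight. If $\max U>1$, with maximizer $y_*$, then both $Q/\ell^{1/3}$ and $\max_\nu(m^\nu)^2/\ell^{1/3}$ tend to $y_*$ in probability.*

For $M\ge3$ and $\Phi=-4/3$, a single pattern therefore takes over abruptly at
$$1-T\sim80^{-1/3}\Big[\frac{M-2}N\log\frac NM\Big]^{2/3}.\tag{12}$$
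There the overlap jumps from order $\alpha^{1/4}$ to order $(\alpha K)^{1/6}$. Recall of one pattern stiffens the fluctuations of the other overlaps, which costs entropy. This resembles the fluctuation-induced first-order transition of Halperin, Lubensky and Ma [14].

*Proof. Step 1: an auxiliary field.* We use a variant of the Hubbard–Stratonovich transformation. Let $F^*$ be the Legendre transform of $F$. It is radial, and its Hessian lies between two positive constants on the ball of radius $3$. Given $\mathbf S$, draw $\mu$ from this ball with density proportional to $\exp N[\mu\cdot\vec m-F^*(\mu)]$.

By (P1), $Q\le2$. The bracket therefore attains its maximum $F(\vec m)$ at the point $(\beta+\lambda Q)\vec m$, whose norm is less than $5/2$. Comparison with Gaussians shows that the normalizing integral is
$$(2\pi/N)^{M/2}e^{NF(\vec m)}C_N(\vec m),\qquad C_N=e^{O(M)},$$
and that $|\mu-(\beta+\lambda Q)\vec m|/\sqrt\alpha$ is tight. It thus suffices to prove the theorem with $\mu$ in place of $\vec m$.

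Write $r=|\mu|$. Summing over $\mathbf S$ shows that, up to a factor $e^{O(M)}$, the density of $\mu$ is proportional to $e^{N(\psi+\Omega)}$, where
$$\psi(r)=\log\cosh r-F^*(r),\qquad \Omega(\mu)=\langle\log\cosh(\vec\xi\cdot\mu)\rangle-\log\cosh r .$$

Let $\psi_0$ be $\psi$ at $(\beta,\lambda)=(1,1/3)$. At these values $F^*=r^2/2-r^4/12+r^6/18+O(r^8)$, so $\psi_0=-r^6/30+O(r^8)$. Moreover $\psi_0'<0$ for $r>0$, because $\tanh(m+m^3/3)<m$ for $m>0$. The derivatives of $F^*$ in $\beta$ and $\lambda$ are $-Q/2$ and $-Q^2/4$, evaluated at the maximizer in the Legendre transform. Hence
$$\psi(r)=\psi_0(r)+k_1\frac{\tau r^2}2+k_2\frac{(\lambda-\frac13)r^4}4,\qquad \lambda-\tfrac13=u+O(|\tau|+\alpha),\tag{13}$$
where $k_1,k_2$ are bounded and tend to $1$ as $r,\tau\to0$.

*Step 2: integrating over directions.* Put
$$V=r^2(r^2-\max_\nu\mu_\nu^2),\qquad \chi_i=(\vec\xi_i\cdot\mu)^2-r^2,\qquad \phi(w)=\log\cosh\sqrt w .$$
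Since $\phi'(w)=\sum_{k\ge0}[w+\pi^2(k+\frac12)^2]^{-1}$, the function $\phi''$ is negative and bounded. Taylor's formula gives
$$\Omega=\phi'(r^2)\,\mu^TA\mu+\langle\omega\rangle,\qquad -C\chi_i^2\le\omega_i\le-c\min(1,\chi_i^2).\tag{14}$$
For fixed $\mu$, the $\omega_i$ are independent functions of the patterns. Because $A$ has zero diagonal, separating the largest coordinate of $\mu$ gives $|\mu^TA\mu|\le3\|A\|\sqrt V$.

Over the patterns, $\chi_i$ is centered and $2V\le\mathbb E\chi_i^2\le4V$. Bonami's inequality for quadratic polynomials in independent signs states that $\mathbb E\chi_i^4\le81(\mathbb E\chi_i^2)^2$ [15, Chapter 9]. As $V$ is bounded, the Paley–Zygmund inequality now gives $\mathbb Ee^{\omega_i}\le1-cV$. For each fixed $\Lambda$, it follows that
$$\mathbb E\big[e^{N\Omega};\ \|A\|\le\Lambda\sqrt\alpha\big]\le e^{C\Lambda^2M-cNV}.\tag{15}$$
Also, (14) gives $\mathbb E|\Omega|\le C(\sqrt{V/N}+V)\le C\alpha$ whenever $V\le\alpha$.

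Set $x=r/\alpha^{1/4}$. For $0<t\le1$, the fraction of the sphere of radius $r$ on which $V\le r^4t^2$ is $e^{O(M)}t^{M-1}$, since this set is a union of $2M$ equal caps. The fraction on which $V\le\alpha$ is therefore $e^{O(M)}\min(1,x^{-2})^{M-1}$. Integrating the cap estimate gives the same upper bound for the spherical mean of $e^{-cNV}$.

For a deterministic set $E\subset[0,3]$ of radii, define
$$Z(E)=\frac{\alpha^{-M/4}}{|\mathbb S^{M-1}|}\int_{r\in E}e^{N(\psi+\Omega)}d\mu,\qquad J(E)=\int_{r\in E}\min(x,x^{-1})^{M-1}e^{N\psi}\,dx .$$
For every $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of $E$, such that with probability at least $1-\varepsilon$,
$$e^{-C_\varepsilon M}J(E)\le Z(E)\le e^{C_\varepsilon M}J(E).\tag{16}$$
The upper bound follows from (15), tightness of $\|A\|/\sqrt\alpha$, and Markov's inequality. For the lower bound, restrict the integral to $V\le\alpha$ and apply Jensen's inequality with the normalized weight $e^{N\psi}$. The weighted average of $N|\Omega|$ has expectation at most $CM$, so Markov's inequality applies again.

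*Step 3: part (b).* Here $\ell\asymp\alpha K$, so $M=o(N\ell)$. From (13), $\psi(\ell^{1/6}\sqrt y)/\ell\to U(y)$ locally uniformly, and this ratio is at most $-cy^3$ for large $y$. Equation (13) also gives the following bounds.

| Range | Bound on $N\psi$ | Lower bound on $(M-2)\log x$ |
|---|---|---|
| $r\le\alpha^{1/5}$ | $N\psi=o(M)$ | $(M-2)\log2$, if $x\ge2$ |
| $\alpha^{1/5}\le r\le\alpha^{1/6}$ | $N\psi=o(N\ell)$ | $3N\ell/5$ |
| $r\ge\alpha^{1/6}$ | $N\psi\le[\max U+o(1)]N\ell$ | $N\ell$ |

Suppose $\max U<1$. The table shows that $N\psi\le(1-c)(M-2)\log x$ for all $x\ge2$. For $\Lambda\ge2$, therefore,
$$J(x\notin[\Lambda^{-1},\Lambda])\le e^{CM}\Lambda^{-cM},\qquad J(1\le x\le2)\ge e^{-CM}.$$
Together with (16), these inequalities prove tightness of $x$ and $1/x$.

Suppose $\max U>1$. The maximizer $y_*$ is unique, because $U$ is a cubic with $U(0)=0$. Let $E$ be the set on which $r^2/\ell^{1/3}$ lies in a fixed small neighborhood of $y_*$. On $E$ we have $x=\alpha^{-1/12+o(1)}$, so
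$$J(E)\ge e^{N\ell[\max U-1-o(1)]}.$$
The first two rows of the table give $J(r\le\alpha^{1/6})\le e^{CM}$. Since $\int_{\alpha^{-1/12}}^\infty x^{1-M}dx\le e^{-N\ell}$, the rest of the complement of $E$ contributes at most $e^{N\ell[\max U-1-c]}$. By (16), $r^2/\ell^{1/3}\to y_*$ in probability.

By (15) and Markov's inequality, the set $V\ge\ell^{5/6}$ contributes at most $\exp[O(N\ell)-cN\ell^{5/6}]$ to $Z$, outside an event of arbitrarily small probability. This is negligible. Hence $V/r^4\to0$ in probability, which means that one coordinate carries asymptotically all of $r^2$.

*Step 4: part (a).* Now (13) gives $N\psi\le C-cNr^6$, and $N\psi\to0$ uniformly on
$$E=\big[N^{-1/4}\log N,\ N^{-1/6}/\log N\big].$$
Thus $J(E)\asymp\log N$, while its complement contributes $O(\log\log N)$. By (16), $r\in E$ with probability tending to one.

In particular, $\vec m\to0$ in probability. The Hessian of $F^*$ at the origin is the identity, so Laplace's method gives $C_N(\vec m)\to1$ in probability. This factor is bounded above and below. Omitting it therefore changes the law by $o(1)$ in total variation.

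Write $\mu=r(\cos\varphi,\sin\varphi)$ and $w=r^2\sin2\varphi$. Then $\chi_i=\xi_i^1\xi_i^2w$, and uniformly for $r\in E$,
$$\Omega=[\tfrac12+o(1)]A_{12}w-[\tfrac1{12}+o(1)]w^2 .$$
The variable $\sqrt NA_{12}$ is tight, and $\sqrt Nr^2\to\infty$ on $E$. Integrating near the four zeros of $\sin2\varphi$ gives
$$\int_0^{2\pi}e^{N\Omega}d\varphi=\frac{2+o(1)}{\sqrt N\,r^2}\int_{\mathbb R}e^{\sqrt NA_{12}t/2-t^2/12}\,dt .$$
The last integral does not depend on $r$. The radial law on $E$ is thus asymptotically proportional to $dr/r$, which proves (a). ∎

In summary, near the tricritical point each additional pattern lowers the drift of the squared recall overlap by $2/N$. This loss fixes the capacity (8) and the lifetime on both sides of it. In the steady state, the corresponding entropy cost makes the exponent random for two patterns and produces the jump (12) for three or more. The lifetime results concern first passage under Glauber updating and do not require detailed balance. The steady-state results are proved only for the linearized rates, and we leave their extension to the noisy rule (1) open.
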